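\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\RR}{\mathbb R}
\newcommand{\cF}{\mathcal F}
\newcommand{\cB}{\mathcal B}
\newcommand{\cH}{\mathcal H}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Learning from nearly pure strategies is chaotic in the many-action limit of games with independent Gaussian payoffs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study continuous-time experience-weighted attraction learning in a game with $p\ge2$ players, $N$ actions per player and independent Gaussian payoffs. The initial attractions are exponential or Gaussian, and are spread widely enough that the initial strategies are nearly pure. Taking $N\to\infty$ before the long-time limit, we prove that learning is almost surely chaotic, at every rate of memory loss: for every $k$ there is a $k$-dimensional space of perturbations that all grow at least exponentially. The proof rests on an exact stationary solution. After a change of clock and of frame, the limiting dynamics preserves an explicit Poisson--Gaussian measure and is mixing. The gaps between ranked attractions are independent exponential variables at every time. The players change action at total rate $p/\sqrt\pi$, and the number of changes in a unit of time has infinite variance.
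\end{abstract}

\section{Introduction}

An equilibrium is a useful prediction of how a game will be played only if the players can find it. If their learning is chaotic, a small difference in what they initially believe soon changes what they do, and one can hope to predict only the statistics of their play. It is therefore important to know whether chaos occurs in typical games, and what those statistics are.

The evidence that chaos is typical comes from statistical physics. Sato, Akiyama and Farmer observed it in rock--paper--scissors \cite{SAF}. Galla and Farmer drew large two-player games at random and found chaos of very high dimension, with bursts of volatility \cite{GF}. Sanders, Galla and Farmer treated $p$ players \cite{SGF}. For independent payoffs they predicted that a fixed point is stable only when the ratio of memory loss to intensity of choice exceeds $\sqrt{e(p-1)}$, and they proposed that chaos is the usual outcome in complicated games. Similar conclusions have been reached for games with pairwise interactions \cite{GBB,CG}. The generating-functional calculations of \cite{GF,SGF} locate the instability of a fixed point in the limit of many actions. That the motion is then chaotic is inferred from simulations.

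Rigorous results have concerned special games. Van Strien and Sparrow proved that fictitious play has positive topological entropy in a family of $3\times3$ games, and reported numerical evidence of chaos for almost every starting point \cite{vSS}. Discrete-time multiplicative weights is chaotic in certain congestion games \cite{PPP,BCFMP} and expands volume in zero-sum games \cite{CP}. Suitably designed payoffs give the replicator equation strange attractors \cite{PR}, or let it approximate arbitrary flows \cite{AFP}. We know of no earlier proof of exponential sensitivity along a typical trajectory of a typical large game. It does not follow from the instability of equilibria, or from the existence of some chaotic orbits, since almost every trajectory might still approach a stable cycle.

In this paper we give such a proof for the ensemble of \cite{SGF} with independent payoffs and any number of players. As in that work, the number of actions goes to infinity first. We start from random attractions that make the strategies nearly pure. This regime is outside the generating-functional theory, which requires each strategy to be spread over a number of actions proportional to $N$. We find an exact stationary state for it, and show that infinitely many Lyapunov exponents are positive.

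The stationary state can be understood as an isothermal atmosphere. Think of each action as a particle whose height is its attraction and whose velocity is its payoff. The highest particle of each player determines the velocities of the other players' particles. Only differences matter, so we may view each player's particles from an accelerating frame, in which they fall under gravity. Exponentially distributed heights and Gaussian velocities then form a Gibbs state. When the particles move independently, the invariance of such a state is classical \cite{BR,RA,KSH}. What is new is that it survives the feedback between the players, although the payoffs are fixed and the same ones are met repeatedly.

The paper is arranged as follows. Section \ref{sec:model} defines the model and Section \ref{sec:overview} states the results. In Section \ref{sec:exact} we construct the stationary state, and in Section \ref{sec:stab} we prove that its trajectories are unstable. Section \ref{sec:vol} concerns payoffs and volatility. The Appendix contains the passage to infinitely many actions and the proof of mixing.

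\section{Model}\label{sec:model}

\subsection{Experience-weighted attraction}

There are $p\ge2$ players with $N$ actions each. An \emph{opposing profile} $\sigma$ of player $\mu$ specifies one action $\sigma_\nu$ for every player $\nu\ne\mu$. Action $i$ earns $U^\mu_i(\sigma)$ against $\sigma$, and we call the vector $U_i^\mu$ its \emph{row}. The attractions $Q_i^\mu$ and probabilities $x_i^\mu$ evolve in time $T$ according to
\begin{equation}\label{ewa}
\frac{dQ_i^\mu}{dT}=-\alpha Q_i^\mu+\sum_\sigma U_i^\mu(\sigma)\prod_{\nu\ne\mu}x^\nu_{\sigma_\nu},
\qquad
x_i^\mu=\frac{\exp(\beta_NQ_i^\mu)}{\sum_j\exp(\beta_NQ_j^\mu)} .
\end{equation}
Here $\alpha\ge0$ is the rate of memory loss. This is the continuous-time form of experience-weighted attraction learning \cite{CH}. Written in terms of $x$ it is the Sato--Crutchfield equation \cite{SC}, and for $\alpha=0$ it is the replicator equation.

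\subsection{Typical games and initial conditions}

All payoffs are independent standard normal variables, drawn once. We take
\[
\beta_N=\beta N^{(p-1)/2},\qquad \beta>0 .
\]
This is the model of \cite{SGF} with correlation parameter $\Gamma=0$. There the payoffs have variance $N^{-(p-1)}$ and each strategy sums to $N$, and we have moved the resulting factor into the intensity of choice. The parameters $p,\alpha,\beta$ are fixed.

The initial attractions are independent of each other and of the payoffs. They are either all exponential with mean $\ell_N$, or all centered Gaussian with standard deviation $\ell_N\sqrt{2\log N}$. In both cases the largest ones are spaced by about $\ell_N$. We assume
\begin{equation}\label{spread}
\sup_N\ell_N<\infty,\qquad \beta_N\ell_N/\log N\to\infty .
\end{equation}
The second condition makes the initial strategies nearly pure. The simplest choice is $\ell_N=1$, for which the initial gaps are comparable to a single payoff.

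\subsection{The limit of many actions}

We measure time by the clock
\begin{equation}\label{clock}
t=\frac{e^{\alpha T}-1}{\alpha\ell_N}\qquad(t=T/\ell_N\text{ if }\alpha=0).
\end{equation}
All times below are clock times. The \emph{heights} $e^{\alpha T}Q_i^\mu/\ell_N$ then satisfy \eqref{ewa} without the decay term, and with intensity of choice
\begin{equation}\label{bhat}
\hat\beta(t)=\beta_N\ell_N/(1+\alpha\ell_Nt).
\end{equation}

We place all values of $N$ on one probability space. For each player take an independent Poisson process $y_1^\mu>y_2^\mu>\cdots$ with intensity $e^{-y}dy$, and take an infinite array of independent standard normal payoffs. Call this law $\PP$. The $N$th game uses the first $N$ actions of each player. The initial attraction of action $i$ is the number whose upper tail probability, under the chosen initial distribution, is $\exp(y^\mu_{N+1}-y^\mu_i)$. These tail probabilities are uniform order statistics. We therefore obtain exactly the model above, with the actions listed by initial rank.

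\section{Overview of the behavior}\label{sec:overview}

Let $I$ be a finite set of actions of player 1, and let $\xi\in\RR^I$. Write $\delta Q^\mu(t)$ for the derivative of $Q^\mu$ at clock time $t$ when the initial attractions in $I$ are moved in the direction $\xi$. We measure it by its standard deviation over actions,
\[
\|z\|_N^2=\frac1N\sum_i(z_i-\bar z)^2,\qquad \bar z=\frac1N\sum_iz_i .
\]
This ignores common shifts, which do not affect play, and gains nothing from the number of actions. The symbol $|\cdot|$ denotes the Euclidean norm.

\begin{theorem}[Chaos]\label{thm:chaos}
Consider the model of Section \ref{sec:model}, with independent Gaussian payoffs and initial attractions satisfying \eqref{spread}. For each $k\ge1$ there is $\lambda_k>0$, depending only on $k$ and $p$, with the following property. Almost surely there is a set $I$ of $k$ actions of player 1 such that, for every player $\mu$,
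\[
\liminf_{N\to\infty}\ \min_{\xi\in\RR^I,\ |\xi|=1}\|\delta Q^\mu(t)\|_N\ \ge\ e^{\lambda_kt}
\]
for all sufficiently large $t$ outside a discrete set of switching times.
\end{theorem}

\begin{theorem}[Stationary state]\label{thm:state}
In the same model the play converges almost surely, as $N\to\infty$, to a succession of pure profiles with finitely many switches in each bounded interval. The gaps between ranked heights converge as well. In the limit:
\begin{enumerate}
\item[(i)] At each fixed time, the gap between a player's $j$th and $(j+1)$st largest heights is exponential with mean $1/j$. All these gaps, for all players, are independent.
\item[(ii)] The process of gaps is stationary, time-reversible and mixing.
\item[(iii)] Almost surely, the long-run number of switches per unit time is $p/\sqrt\pi$.
\end{enumerate}
\end{theorem}

\emph{Dimension of the chaos:} The set $I$ depends on neither $t$ nor $N$. Theorem \ref{thm:chaos} bounds the $k$th singular value of the Jacobian from below. In this sense infinitely many Lyapunov exponents are positive. We do not compute the exponents or prove that they are finite.

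\smallskip
\emph{Statistics in a single game:} The laws in Theorem \ref{thm:state} refer to a random game and initial condition. Because of mixing, they are also the long-run frequencies along almost every single trajectory.

\smallskip
\emph{Memory loss:} There is no restriction on $\alpha/\beta$. Nearly pure initial strategies lead to chaos even where \cite{SGF} predicts a stable fixed point among widely spread strategies. For $\ell_N=1$ we have $t\ge T$, so the growth is at least exponential in the original time. When $\alpha>0$ it is faster than exponential. That cannot continue forever at fixed $N$, so the order of the limits matters.

\section{Exact stationary state}\label{sec:exact}

\subsection{Limiting process}

A \emph{configuration} $\omega$ is a game with countably many actions for each player, together with a height $y_i^\mu$ for each action. The names of the actions carry no information, and we label them by rank when convenient. We require, for each $\mu$ and $\sigma$, that
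\begin{equation}\label{locfin}
y_i^\mu\to-\infty,\qquad U_i^\mu(\sigma)=o(|y_i^\mu|)\qquad(i\to\infty).
\end{equation}
This holds $\PP$-almost surely, since $y_i^\mu\sim-\log i$ and $U_i^\mu(\sigma)=O(\sqrt{\log i})$. It ensures that only finitely many actions can rise above a given level in a bounded time, as long as finitely many profiles are played.

In the limiting process each player uses her \emph{leader} $s^\mu(t)$, the action of greatest height. Let $s^{-\mu}(t)$ be the opposing profile that she faces. Then
\begin{equation}\label{br}
y_i^\mu(t)=y_i^\mu+\ip{U_i^\mu}{L_t^\mu},\qquad
L_t^\mu(\sigma)=\int_0^t\mathbf 1\{s^{-\mu}(u)=\sigma\}\,du .
\end{equation}
This is continuous-time fictitious play against the opponents' joint record. We also use \eqref{br} for negative $t$.

A tie for the lead is \emph{simple} if it involves one player and two actions. A trajectory is \emph{regular} on a compact interval if it has finitely many ties there, all simple and none at an endpoint. A player's own switch does not change her opposing profile. Hence the two heights in a simple tie cross with the same nonzero relative velocity on both sides, and regular trajectories are unique in both directions of time. Let $\Omega_t$ be the set of configurations with a regular trajectory between times $0$ and $t$.

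\subsection{Stationary solution}

For a height $y$, a row $g$ and a finitely supported vector $L$, put
\begin{equation}\label{S}
S_L(y,g)=\bigl(y+\ip gL-\tfrac12|L|^2,\ g-L\bigr).
\end{equation}
Then $S_LS_{L'}=S_{L+L'}$. On rows of finite length, $S_L$ preserves Lebesgue measure and the energy $y+\frac12|g|^2$. It therefore preserves
\[
m(dy,dg)=e^{-y}\,dy\,\gamma(dg),
\]
where $\gamma$ is standard Gaussian measure.

For $\omega\in\Omega_t$, define $\Phi_t\omega$ by applying $S_{L_t^\mu}$ to every action of every player $\mu$. We call the resulting heights and rows \emph{comoving}. They differ from $y_i^\mu(t)$ and $U_i^\mu$ by terms that do not depend on $i$, so they generate the same play. Thus $\Phi_{t+u}=\Phi_t\Phi_u$ wherever both sides are defined. Changing the sign of all payoffs preserves $\PP$ and reverses the direction of time.

For $t\ge0$ let $A^\mu$ be the set of actions that $\mu$ plays during $[0,t]$, and let $A^{-\mu}=\prod_{\nu\ne\mu}A^\nu$. Let $\cF_t$ be generated by the initial heights and the payoffs of the finite subgame on the sets $A^\mu$, with actions numbered in order of first use. These $\sigma$-fields increase with $t$.

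\begin{proposition}\label{prop:stat}
Almost every configuration has a trajectory for all real times, with simple ties that do not accumulate. Each $\Phi_t$ is defined almost everywhere and preserves $\PP$. The expected number of switches in $[0,t]$ is $pt/\sqrt\pi$.

Moreover, given $\cF_t$, consider the actions of player $\mu$ outside $A^\mu$. Their comoving heights and rows at time $t$, with rows restricted to $A^{-\mu}$, form a Poisson process with intensity at most $m$.
\end{proposition}

We use the Mecke formula \cite[Chapter 4]{LP}. For a Poisson process $\Pi$ with intensity $m$ and a function $f\ge0$, it says that the expected sum of $f(z_1,\dots,z_n,\Pi)$ over ordered tuples of distinct points is
$\int\EE f(z_1,\dots,z_n,\Pi\cup\{z_1,\dots,z_n\})\,m^{\otimes n}(dz)$.

\begin{proof}
\emph{Step 1: invariance on regular trajectories.} Split $\omega\in\Omega_t$ into the finite subgame $\theta$ of played actions, including their heights, and the remainder $\omega^\circ$. The Mecke formula gives
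\begin{equation}\label{mecke}
\EE[f;\Omega_t]=\sum_{n_1,\dots,n_p\ge1}\frac1{\prod_\mu n_\mu!}
\int_{\mathcal O_t}\EE^\circ\bigl[f(\theta,\omega^\circ);\ \omega^\circ\text{ stays below}\bigr]\prod_{\mu,i}m(dy_i^\mu,dg_i^\mu).
\end{equation}
Here $\mathcal O_t$ is the open set of finite games with $n_\mu$ actions for player $\mu$ whose trajectory is regular between $0$ and $t$ and uses every action. Under $\EE^\circ$, the other actions of each player, with rows restricted to $A^{-\mu}$, form independent Poisson processes of intensity $m$. All payoffs against opposing profiles outside $A^{-\mu}$ are independent standard normals. The event in \eqref{mecke} is that the other actions stay strictly below the leaders of $\theta$.

Between switches, the comoving equations of the finite game are
\[
\dot y_i^\mu=g_i^\mu(s^{-\mu}),\qquad \dot g_i^\mu(\sigma)=-\mathbf 1\{\sigma=s^{-\mu}\}.
\]
This vector field has zero divergence. At a switch it jumps from $X^-$ to $X^+$ across a hyperplane $y_j^\mu=y_i^\mu$, with normal $\mathbf n=\nabla(y_j^\mu-y_i^\mu)$. The derivative of the flow is then multiplied by the matrix
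\[
\mathrm{Id}+\frac{(X^+-X^-)\mathbf n^{\mathsf T}}{\mathbf n\cdot X^-},
\]
whose determinant is $(\mathbf n\cdot X^+)/(\mathbf n\cdot X^-)$. Both normal velocities equal $g_j^\mu(s^{-\mu})-g_i^\mu(s^{-\mu})$, so the determinant is one. This is the familiar conservation of volume in payoff space \cite{Hof,BP}.

Each action also conserves its energy. Hence $\Phi_t$ maps $\mathcal O_t$ bijectively onto $\mathcal O_{-t}$ and preserves the product measure in \eqref{mecke}. For fixed $\theta$ it acts on $\omega^\circ$ by the fixed maps $S_{L_t^\mu}$, which preserve the law of $\omega^\circ$. The event of staying below becomes the same event for the backward trajectory. Therefore
\begin{equation}\label{subinv}
\Phi_t\text{ maps }\PP|_{\Omega_t}\text{ to }\PP|_{\Omega_{-t}}.
\end{equation}
Formula \eqref{mecke} also shows that, given $\theta$, the unplayed actions are Poisson with intensity $m$ restricted to the actions that stay below. Applying $S_{L_t^\mu}$ gives the last assertion of the proposition.

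\emph{Step 2: existence for all time.} Let $\kappa(\omega)>0$ be the time of the first tie. Its law has no atoms, and the tie is almost surely simple, because the heights have densities. Suppose that a leader has height $y$ and current payoff $v$. With the profile held fixed, the number of actions that catch it by time $h$ is Poisson with mean $e^{-y}\psi_h(v)$, where
\[
\psi_h(v)=\EE\, e^{h(Z-v)^+}-1
\]
and $Z$ is standard normal. For the leader, $e^{-y}$ is exponential with mean one, and $v$ is an independent standard normal $Z'$. Consequently
\begin{equation}\label{rate}
\PP(\kappa\le h)=1-\Bigl(\EE\frac1{1+\psi_h(Z')}\Bigr)^p
=ph\,\EE(Z-Z')^++o(h)=\frac{ph}{\sqrt\pi}+o(h).
\end{equation}

Continue the trajectory until the first time $\zeta$ at which a tie is not simple or switches accumulate. All but countably many times are almost surely not switching times. Choose a sequence $h\to0$ whose multiples avoid the exceptions. A switch in $(jh,(j+1)h]$ requires $\omega\in\Omega_{jh}$ and $\kappa(\Phi_{jh}\omega)\le h$. By \eqref{subinv}, \eqref{rate} and Fatou's lemma, the expected number of switches before $\min(t,\zeta)$ is at most $pt/\sqrt\pi$. So switches do not accumulate.

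If $\zeta<\infty$, then for some grid point $u$ the first tie of $\Phi_u\omega$ is not simple. By \eqref{subinv} this has probability zero. Likewise, a switch at a prescribed time $t$ would give $\kappa(\Phi_u\omega)=t-u$ for some grid point $u$, which is a null event. Thus $\PP(\Omega_t)=1$ for $t\ge0$, and by reversal for all $t$. Invariance follows from \eqref{subinv}. Finally, counting the dyadic intervals that contain a switch gives the exact rate, by \eqref{rate} and monotone convergence.
\end{proof}

\subsection{Adding and removing actions}

An extra action $a$ for player $\mu$ consists of a height, a row, and the other players' payoffs at profiles that contain $a$. Let $\mathfrak m$ be the measure under which the height has density $e^{-y}$ and all these payoffs are independent standard normals. We write $\omega+a$ for insertion and $\omega-i$ for deletion. The Mecke formula reads
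\begin{equation}\label{ins}
\EE\sum_if(\omega-i,i)=\EE\int f(\omega,a)\,\mathfrak m(da).
\end{equation}
In particular, a property that holds almost surely continues to hold after finitely many deletions, and after almost every insertion of finitely many actions.

Let $M^\mu(t)$ be the comoving height of player $\mu$'s leader. We drop the index $\mu$ when one player is under discussion.

\begin{lemma}\label{lem:drift}
For almost every $\omega$, as $t\to\pm\infty$ we have $\liminf|L_t|^2/|t|>0$ and $M(t)=o(|t|)$. Fix such an $\omega$, and let $g$ be a row whose entries are independent standard normals, apart from finitely many prescribed ones. Then almost surely
\[
\ip g{L_t}-\tfrac12|L_t|^2\le-\tfrac14|L_t|^2\qquad\text{for all large }|t|.
\]
\end{lemma}

\begin{proof}
It suffices to treat $t>0$. The increments of $L_t$ have nonnegative entries, so $|L_t|$ increases and $|L_n|^2\ge\sum_{j<n}|L_1|^2\circ\Phi_j$. Since $|L_1|>0$, Birkhoff's theorem gives the first claim. The derivative of $M$ is the current comoving payoff of the leader, which is standard normal at each time by Proposition \ref{prop:stat}. Hence $\sup_{[0,1]}|M|$ is integrable, and stationarity gives $M(t)=o(t)$.

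The prescribed entries of $g$ contribute $O(|L_t|)$, so we may set them to zero. The probability that $\ip g{L_n}>|L_n|^2/8$ is at most $\exp(-|L_n|^2/128)$, which is summable. The variation of $\ip g{L_t}$ on $[n,n+1]$ has second moment at most one, so it is almost surely $o(n)$. The Borel--Cantelli lemma completes the proof.
\end{proof}

An action that does not interfere with the play therefore sinks out of reach in both directions of time. As a result, a single payoff can hide it for the whole past or the whole future.

\begin{lemma}\label{lem:hide}
The following hold for almost every $\omega$.
\begin{enumerate}
\item[(a)] Let $g$ be as in Lemma \ref{lem:drift}, and let $\sigma_0=s^{-\mu}(0)$. Almost surely there is $V<\infty$ with this property. Add an action with any height below the leader's, with row $g$ except that its payoff against $\sigma_0$ is $v$. It stays below the leader for all $t\le0$ if $v\ge V$, and for all $t\ge0$ if $v\le-V$.
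\item[(b)] Suppose that at a switching time $t_*>0$ player $\mu$ meets an opposing profile $\sigma_1$ for the first time since time $0$. Let $B$ be a finite set of her actions that excludes her leader at $t_*$. If the payoffs $U_i^\mu(\sigma_1)$, $i\in B$, are replaced by any sufficiently negative numbers, then no action in $B$ is played after $t_*$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The height of the new action relative to the leader is $y+vL_t(\sigma_0)+H(t)$. The function $H$ depends on neither $y$ nor $v$, and it is bounded above by Lemma \ref{lem:drift}. The profile is constant on some interval $[-\delta,\delta]$. For $t\le-\delta$ and $v>0$, the relative height is at most $M(0)-v\delta+\sup H$, which is negative for large $v$. On $[-\delta,0]$ it is negative once $v$ exceeds the leader's payoff. The future is treated in the same way.

(b) Take a rational $t_0$ between $t_*$ and the next switch, and let $\mathcal S$ be the set of opposing profiles met during $[0,t_0]$. There are countably many possibilities for $(t_0,\sigma_1,B,\mathcal S)$, so fix one. Neither the trajectory up to $t_0$ nor the configuration $\omega_0=\Phi_{t_0}\omega-B$ depends on the entries $U_i^\mu(\sigma)$ with $i\in B$ and $\sigma\notin\mathcal S$. These entries are therefore still independent standard normals. By invariance and \eqref{ins}, part (a) applies to $\omega_0$. Lowering the payoffs of $B$ against $\sigma_1$ changes neither the play up to $t_0$ nor $\omega_0$. Now add the members of $B$ back to $\omega_0$ and use (a).
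\end{proof}

\begin{proposition}\label{prop:mix}
The flow $\Phi_t$ is mixing with respect to $\PP$. In particular, $\Phi_1$ is ergodic.
\end{proposition}

The proof uses only the results above, and is given in Appendix \ref{app:mix}.

\begin{proof}[Proof of Theorem \ref{thm:state}]
Convergence to \eqref{br} is proved in Appendix \ref{app:limit}. The gaps at time $t$ are those of $\Phi_t\omega$, which has law $\PP$. Under $\PP$ the numbers $e^{-y_j^\mu}$ are the points of a Poisson process of unit rate. Their successive ratios are independent $\mathrm{Beta}(j,1)$ variables, which gives (i). Parts (ii) and (iii) follow from Propositions \ref{prop:stat} and \ref{prop:mix}, the reversal symmetry and Birkhoff's theorem.
\end{proof}

\section{Stability analysis}\label{sec:stab}

A perturbation alters how long each profile has been played. Once a profile has been abandoned for good, this alteration can never be undone. Each newly adopted action has accumulated its own random combination of all these alterations, and passes it on by changing further durations. The stored perturbation therefore grows in proportion to its size. A similar mechanism makes the inverse of a Gaussian triangular matrix exponentially large \cite{VT}.

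\subsection{Linearized dynamics}

Fix $k$, and perturb the initial heights of a set $I$ of $k$ actions of player 1 by $\xi\in\RR^k$. On an interval of regularity, a small perturbation does not change the sequence of switches. We write $\delta$ for the derivative at $\xi=0$, so that the derivative of a scalar is a row vector of length $k$. From \eqref{br},
\begin{equation}\label{dy}
\delta y_i^\mu(t)=\delta y_i^\mu(0)+\sum_\sigma U_i^\mu(\sigma)\,\delta L_t^\mu(\sigma).
\end{equation}
The quantities $\delta L_t^\mu(\sigma)$ are constant between switches. If player $\mu$ switches from $i$ to $j$ at time $t_*$ while facing $\sigma$, then
\begin{equation}\label{dt}
\delta t_*=-\frac{\delta y_j^\mu-\delta y_i^\mu}{U_j^\mu(\sigma)-U_i^\mu(\sigma)} .
\end{equation}
For each $\nu\ne\mu$, this vector is added to $\delta L^\nu$ at the opposing profile being left, and subtracted at the one being entered. The switch does not affect $\delta L^\mu$.

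For integers $n\ge0$ define the positive semidefinite $k\times k$ matrix
\[
G_n^\mu=\sum_{\sigma\ne s^{-\mu}(n)}\delta L_n^\mu(\sigma)^{\mathsf T}\,\delta L_n^\mu(\sigma).
\]
Let $D_n^\mu$ be the same sum restricted to those $\sigma$ that are never met at any time $t\ge n$. In the order of quadratic forms,
\begin{equation}\label{mono}
D_n^\mu\le G_n^\mu,\qquad D_n^\mu\le D_{n+1}^\mu,\qquad
|\delta L_t^\mu\,\xi|^2\ge\xi^{\mathsf T}D_n^\mu\,\xi\quad(t\ge n).
\end{equation}
The matrix $D_n^\mu$ depends on the future, so our conditional estimates will use $G_n^\mu$.

\subsection{Bursts of new actions}

Let $\mu\in\{1,2\}$. The event $\cB^\mu$, which we call a \emph{$\mu$-burst}, is defined by three conditions:
\begin{enumerate}
\item The first $k+1$ switches after time $0$ occur before time $1$. All are made by $\mu$, whose successive leaders are $a_0,a_1,\dots,a_{k+1}$.
\item None of $a_1,\dots,a_{k+1}$ is played at any time $t\le0$.
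\item None of $a_1,\dots,a_k$ is ever played again after losing the lead.
\end{enumerate}
We say that a burst occurs at time $n$ if $\Phi_n\omega\in\cB^\mu$.

\begin{lemma}\label{lem:burst}
$\PP(\cB^\mu)>0$.
\end{lemma}

\begin{proof}
To a typical $\omega$ add actions $a_1,\dots,a_{k+1}$ for $\mu$, and an action $b$ for another player $\nu$. Let $\sigma_0=s^{-\mu}(0)$, and let $\sigma_1$ be $\sigma_0$ with $b$ substituted. For $0\le j\le k+1$ let $\rho_j$ be $s^{-\nu}(0)$ with $a_j$ substituted. We shall choose the new heights and the payoffs
\[
v_j=U^\mu_{a_j}(\sigma_0)\ \ (j\ge1),\qquad U_b^\nu(\rho_j),\qquad U^\mu_{a_j}(\sigma_1)\ \ (1\le j\le k).
\]
All other new payoffs are drawn first, as independent standard normals.

Take $v_1<\dots<v_{k+1}$ greater than the payoff of $a_0$. Take each $U_b^\nu(\rho_j)$ greater than the corresponding payoff of $\nu$'s leader. By Lemma \ref{lem:hide}(a), if these numbers are large enough then the new actions are never played in the past, provided they start below the leaders.

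Now choose the heights so that $a_j$ overtakes $a_{j-1}$ at time $j\varepsilon$, and $b$ overtakes $\nu$'s leader at time $(k+2)\varepsilon<1$. For small $\varepsilon$ no original action intervenes, by \eqref{locfin}. This sequence of switches persists on an open set of the chosen parameters.

When $b$ takes over, player $\mu$ meets $\sigma_1$ for the first time. By Lemma \ref{lem:hide}(b), the third condition holds if $a_1,\dots,a_k$ have sufficiently negative payoffs against $\sigma_1$. A set of insertions of positive measure thus leads to $\cB^\mu$. By \eqref{ins}, this event is not null.
\end{proof}

Suppose that the first condition holds from time $n$, with switches at $t_1<\dots<t_{k+1}$. Let $v_0<\dots<v_{k+1}$ be the comoving payoffs of the $a_j$ at time $n$ against the current opposing profile, and put $c_j=1/(v_j-v_{j-1})$. The vectors $Y_j=\delta y_{a_j}^\mu$ are constant during these switches. By \eqref{dt},
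\begin{equation}\label{Xi}
\delta(t_{j+1}-t_j)=c_j(Y_j-Y_{j-1})-c_{j+1}(Y_{j+1}-Y_j),\qquad1\le j\le k .
\end{equation}
Let $\Xi_n$ be the $k\times k$ matrix with these rows. The coefficients of $Y_1,\dots,Y_k$ in \eqref{Xi} form a symmetric matrix $K$. With $z_0=z_{k+1}=0$, it satisfies
\begin{equation}\label{K}
z^{\mathsf T}Kz=\sum_{j=1}^{k+1}c_j(z_j-z_{j-1})^2\ge k^{-2}\bigl(\min_jc_j\bigr)|z|^2 .
\end{equation}

In a burst, each $a_j$ with $1\le j\le k$ is played exactly once. So every other player meets $k$ opposing profiles for the only time, and their durations are $t_{j+1}-t_j$. Hence a $\mu$-burst at time $n$ gives
\begin{equation}\label{deposit}
D_{n+1}^\nu\ge D_n^\nu+\Xi_n^{\mathsf T}\Xi_n\qquad(\nu\ne\mu).
\end{equation}

\subsection{Exponential growth}

It remains to show that $\Xi_n$ is rarely small. Specify the members of $I$ by their positions in the order of first use after time $0$. Given $R,\eta>0$, call the time $n$ \emph{$\mu$-bad} if all of the following hold:
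\begin{enumerate}
\item Every member of $I$ has been played by time $n$.
\item The next $k+1$ switches occur before $n+1$. All are made by $\mu$, to actions $a_1,\dots,a_{k+1}$ not played in $[0,n]$.
\item At time $n$ the comoving heights of these actions are at least $-R$, and $|v_j|\le R$ for $0\le j\le k+1$.
\item The inequality $\Xi_n^{\mathsf T}\Xi_n\ge\eta^2G_n^\mu$ fails.
\end{enumerate}
This event belongs to $\cF_{n+1}$. When the first condition holds, $G_n^\mu$ is determined by $\cF_n$.

\begin{lemma}\label{lem:bad}
$\PP(n\text{ is $\mu$-bad}\mid\cF_n)\le2Rk^{7/2}e^{(k+1)R}\,\eta$.
\end{lemma}

\begin{proof}
We begin with a standard estimate (compare \cite{SST}). Let $Z$ be a $k\times k$ matrix of independent standard normals. For any fixed matrix $F$ and any fixed $G\ge0$,
\begin{equation}\label{small}
\PP\bigl(|(F+ZG^{1/2})\xi|<\varepsilon|G^{1/2}\xi|\text{ for some }\xi\bigr)\le k^{3/2}\varepsilon .
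\end{equation}
If $G$ is invertible, the event says that $FG^{-1/2}+Z$ has a singular value below $\varepsilon$. Then some row lies within $\sqrt k\,\varepsilon$ of the span of the others, which has probability at most $\sqrt k\,\varepsilon$ for each row. For singular $G$, approximate by invertible matrices and use Fatou's lemma.

By Proposition \ref{prop:stat} and the Mecke formula, the conditional probability of a bad time is at most the $m^{\otimes(k+1)}$-measure of the tuples $(a_1,\dots,a_{k+1})$ that have increasing $v_j$ and satisfy conditions 3 and 4. Here $\Xi_n$ is defined by \eqref{dy} and \eqref{Xi}. It does not involve the heights, which contribute a factor $e^{(k+1)R}$.

Fix the $v_j$ and the row of $a_{k+1}$. The remaining comoving entries of the rows of $a_1,\dots,a_k$ are independent standard normals. By \eqref{dy}, they contribute to $Y_1,\dots,Y_k$ independent centered Gaussian vectors with covariance $G_n^\mu$. So $\Xi_n$ has the law of $K(F+Z(G_n^\mu)^{1/2})$ for a fixed matrix $F$. By \eqref{K}, $K\ge(2Rk^2)^{-1}\mathrm{Id}$. Now apply \eqref{small} with $\varepsilon=2Rk^2\eta$.
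\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:chaos}]
By Lemma \ref{lem:burst} and ergodicity, bursts of both types almost surely occur at nonnegative integer times. Call the block $\{n,\dots,n+R-1\}$ \emph{complete} if it contains a $1$-burst and a $2$-burst, both obeying the bounds in condition 3 above. Choose an integer $R$ so large that the block starting at $0$ is complete with probability at least $1/2$. Then choose $\eta\le1$ so that the bound in Lemma \ref{lem:bad} is at most $1/(16R)$. Both constants depend only on $k$ and $p$.

By the strong law for bounded martingale differences, the bad times of the two types together have upper density at most $1/(8R)$. This holds almost surely for all of the countably many specifications of $I$. By Birkhoff's theorem, the starting points of complete blocks have density at least $1/2$. Each bad time lies in at most $R$ blocks, so complete blocks without bad times have lower density at least $3/8$. For large $n$, the interval $[0,n]$ therefore contains at least $n/(4R)$ disjoint blocks of this kind, even if a fixed initial segment is discarded.

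Now take the first $1$-burst, at time $n_0\ge0$, and let $I=\{a_1,\dots,a_k\}$ be its actions. They have not been played before, so $\delta L^\mu_{n_0}=0$ for every $\mu$, and $\Xi_{n_0}=K$. By \eqref{deposit}, $D^2_{n_0+1}$ is positive definite.

Consider a complete block without bad times that starts at some $n>n_0$. By \eqref{mono} and \eqref{deposit},
\[
D^1_{n+R}\ge D^1_n+\eta^2D^2_n,\qquad
D^2_{n+R}\ge D^2_n+\eta^2D^1_n,\qquad
D^\nu_{n+R}\ge\eta^2(D_n^1+D_n^2)\quad(\nu\ge3).
\]
So each such block multiplies $D^1+D^2$ by at least $1+\eta^2$. The last inequality also holds for $\nu=1,2$, since $\eta\le1$. It follows that there is a random $c>0$ such that, for every player and all large $t$ other than switching times,
\begin{equation}\label{growth}
|\delta L_t^\mu\,\xi|\ge c\,(1+\eta^2)^{t/(8R)}|\xi|\qquad\text{for all }\xi\in\RR^I .
\end{equation}
Appendix \ref{app:limit} shows that $(1+\alpha\ell_Nt)\|\delta Q^\mu(t)\|_N\to|\delta L_t^\mu\,\xi|$, uniformly over unit vectors $\xi$. Since $\ell_N$ is bounded, the theorem follows with $\lambda_k=\log(1+\eta^2)/(9R)$.
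\end{proof}

\section{Payoffs and volatility clustering}\label{sec:vol}

The simulations in \cite{GF,SGF} show calm periods interrupted by rapid changes in payoff. In the limiting process payoffs change only at switches. We can show that the switches are strongly clustered, and also that the players do better than they would by choosing at random, which pays zero on average.

\begin{proposition}
In the limiting process, for every player,
\[
\liminf_{t\to\infty}\frac1t\int_0^tU^\mu_{s^\mu(u)}\bigl(s^{-\mu}(u)\bigr)\,du\ \ge\ \tfrac12\,\EE|L_1^\mu|^2>0
\]
almost surely. Moreover, there is $c>0$ such that the number $W$ of switches in $[0,1]$ satisfies $\PP(W\ge n)\ge c/n^2$ for all $n\ge1$. Thus $W$ has mean $p/\sqrt\pi$ and infinite variance.
\end{proposition}

\begin{proof}
The integral is the increase in the leader's height in \eqref{br}, which equals $\frac12|L_t^\mu|^2+M^\mu(t)-M^\mu(0)$. The first claim follows from the proof of Lemma \ref{lem:drift} and ergodicity.

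For the second we may assume $n\ge2$. Use \eqref{mecke} with $t=1$, two actions for each of players 1 and 2, and one action for every other player. Restrict the heights to $[0,1]$ and the payoffs to $[-2,2]$. Let $\Delta_1,\Delta_2$ be the height differences of the first two players. Choose payoffs of matching-pennies type, so that
\[
\dot\Delta_1=q_2\operatorname{sgn}\Delta_2,\qquad\dot\Delta_2=-q_1\operatorname{sgn}\Delta_1,
\]
where $q_\mu\in[1,2]$ depends only on the sign of $\Delta_\mu$. Require also that $|\Delta_1|,|\Delta_2|\le\varepsilon$ initially. These subgames have measure at least a constant times $\varepsilon^2$.

The quantity $q_1|\Delta_1|+q_2|\Delta_2|\le4\varepsilon$ is conserved, so the wait for each switch is at most $4\varepsilon$. Another action can reach a leader by time $1$ only if $y+\max_\sigma|g(\sigma)|\ge-2$, where the maximum is over at most four opposing profiles. This set has finite $m$-measure. The other actions therefore stay below with probability bounded away from zero. Take $\varepsilon=1/(4n+4)$.
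\end{proof}

\section{Conclusions}

We have shown that, for independent Gaussian payoffs and random nearly pure initial strategies, learning in the limit of many actions is almost surely chaotic, with infinitely many expanding directions. The same limit has an explicit mixing stationary state. The individual trajectory is thus exponentially sensitive, while the distribution of the players' preferences and the rate at which they change action are known exactly. Chaos in this regime needs only two players, and memory loss merely changes the clock.

Three parts of the picture proposed in \cite{SGF} are not covered by these theorems. First, correlations between the players' payoffs destroy the product measure used in Proposition \ref{prop:stat}. The growth argument may extend if another stationary state can be found. Second, we have not shown that widely spread initial strategies evolve into the nearly pure regime when the fixed point is unstable. Third, we have not followed a game of fixed size for an infinite time. Such a game can have stable fixed points or cycles, and it remains to determine how long the chaos lasts as a function of $N$.

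\appendix
\renewcommand{\thesection}{A\arabic{section}}
\section*{Appendix}

\section{Passage to infinitely many actions}\label{app:limit}

The link between logit learning and best-reply dynamics is well known \cite{HSV,BP}. We need a version that includes derivatives and a growing number of actions. Fix a typical $\omega$, a finite set $I$ and a time $t$ that is not a switching time. We prove that the play and the ranked heights converge to those of \eqref{br}, and that
\begin{equation}\label{conv}
(1+\alpha\ell_Nt)\,\|\delta Q^\mu(t)\|_N\to|\delta L_t^\mu\,\xi|
\end{equation}
uniformly for $|\xi|=1$. Constants may depend on $\omega$ and $t$.

\emph{Initial heights.} After a common shift for each player, the initial heights $y_i^N$ of the $N$th game satisfy
\begin{equation}\label{init}
y_i^N\to y_i\ \text{ for each }i,\qquad y_i^N\le r_Ny_i\ \text{ for all }i\le N,\qquad r_N\to1 .
\end{equation}
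In the exponential case $y_i^N=y_i$. In the Gaussian case let $\Psi$ be minus the logarithm of the standard normal tail. It is convex, and $\Psi'(z)\sim z$ as $z\to\infty$. For large $N$ define $z_N$ by $\Psi(z_N)=-y_{N+1}$, so that $z_N\sim\sqrt{2\log N}$. The standardized attractions $Z_i$ obey $\Psi(Z_i)-\Psi(z_N)=y_i$. Put $y_i^N=\sqrt{2\log N}\,(Z_i-z_N)$. The mean value theorem gives the limit in \eqref{init}, and convexity gives the inequality.

\emph{Trajectories.} Call a quantity \emph{negligible} if it is $O(e^{-c\beta_N\ell_N})$ for some $c>0$. By \eqref{spread}, this property survives multiplication by powers of $N$ or of $\hat\beta$. By the Borel--Cantelli lemma, all payoffs of the $N$th game are at most $C\sqrt{\log N}$ in absolute value. Its heights are
\[
y_i^N(u)=y_i^N+\ip{U_i^\mu}{L_u^{N,\mu}},\qquad
L_u^{N,\mu}(\sigma)=\int_0^u\prod_{\nu\ne\mu}x^\nu_{\sigma_\nu}(u')\,du' .
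\]
Let $A^\mu$ be the sets played by the limiting process in $[0,t]$. We call the restriction of $L^{N,\mu}$ to $A^{-\mu}$ its \emph{main part}.

Surround the switching times by small disjoint intervals $J_1,\dots,J_r$. By \eqref{locfin} there is $\varepsilon>0$ such that, in the limiting process, every action other than a leader is at least $3\varepsilon$ below its leader. The only exception is the pair of actions that exchange the lead in $J_l$. By \eqref{locfin} and \eqref{init}, for large $N$ the same margins hold in the $N$th game with $\varepsilon$ in place of $3\varepsilon$, as long as two conditions are met. The main parts must be within a suitable constant $\varepsilon'$ of $L_u^\mu$, and the remaining parts must have total mass at most $1/N$.

While these conditions hold, all strategies are pure up to negligible errors in $\ell^1$, except for the switching player in $J_l$. If she switches from $i$ to $j$, then up to a negligible error she gives these actions probabilities $1-w$ and $w$, where
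\[
w=\varphi(\hat\beta\Delta),\qquad\Delta=y_j^N(u)-y_i^N(u),\qquad\varphi(z)=1/(1+e^{-z}).
\]
On $J_l$ the derivative $\dot\Delta$ differs negligibly from the constant $v=U_j^\mu(\sigma)-U_i^\mu(\sigma)>0$. By induction on $l$, the function $\Delta$ converges uniformly, $w$ converges to a step function at the correct switching time, and the main parts converge uniformly to $L_u^\mu$. The remaining parts are negligible. For large $N$ the two conditions therefore never fail. This proves convergence of the play and of the ranked heights.

\emph{Derivatives.} We have $\delta x=\hat\beta\,(\operatorname{diag}x-xx^{\mathsf T})\,\delta y$. Up to an $\ell^1$ error that is a negligible multiple of $\|\delta y\|_\infty$, this is zero except for the switching player in $J_l$. For her it is
\[
\hat\beta\,\varphi'(\hat\beta\Delta)\,\delta\Delta\,(e_j-e_i),
\]
where $e_i,e_j$ are coordinate vectors. Let $u_0$ be the zero of $\Delta$ in $J_l$. The substitution $u=u_0+z/\hat\beta(u_0)$ and dominated convergence give
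\[
\int_{J_l}\hat\beta\,\varphi'(\hat\beta\Delta)\,du\to\int_\RR\varphi'(vz)\,dz=\frac1v .
\]
Gronwall's inequality now gives $\|\delta y\|_\infty\le e^{C\sqrt{\log N}}|\xi|$ on $[0,t]$. All the errors above are therefore negligible.

It follows that, up to negligible terms, $\delta L^N$ changes only in the intervals $J_l$, and $\delta\Delta$ is constant in each of them. Across $J_l$, each other player's $\delta L^N$ gains $(1/v+o(1))\,\delta\Delta$ at the opposing profile entered, and loses the same amount at the one left. In the limit this is the rule \eqref{dt}. By induction on $l$, the main part of $\delta L_t^{N,\mu}$ converges to $\delta L_t^\mu$, and the rest is negligible in $\ell^1$.

Finally use \eqref{dy}. The initial perturbation contributes $O(N^{-1/2})$ to $\|\cdot\|_N$. By the strong law of large numbers, the empirical covariance matrix of the finitely many columns $(U_i^\mu(\sigma))_{i\le N}$, $\sigma\in A^{-\mu}$, tends to the identity. So the norm $\|\cdot\|_N$ of the height perturbation tends to $|\delta L_t^\mu\xi|$. The Jacobian of the heights is $e^{\alpha T}=1+\alpha\ell_Nt$ times that of the attractions, which proves \eqref{conv}.

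\section{Proof of mixing}\label{app:mix}

We prove Proposition \ref{prop:mix} by Hopf's method, in the form given by Coud\`ene \cite{Cou}. Adding an action that is never played in the future takes the place of moving along a stable manifold.

\emph{Step 1: unplayed actions are forgotten.} Fix a player and a number $R$. Let $\pi^\pm$ be the restriction of $\PP\otimes\mathfrak m$ to pairs $(\omega,a)$ in which $a$ has height at least $-R$ and stays below the leader for all $\pm t\ge0$. Put
\[
\nabla f(\omega,a)=f(\omega+a)-f(\omega).
\]
Let $n_R$ be the number of the player's actions above $-R$. By \eqref{ins},
\[
\|\nabla f\|_{L^1(\pi^\pm)}\le\EE\bigl[|f|(n_R+e^R)\bigr]\le C_R\|f\|_{L^2(\PP)} .
\]
We claim that, for every $f\in L^2(\PP)$,
\begin{equation}\label{forget}
\|\nabla(f\circ\Phi_t)\|_{L^1(\pi^\pm)}\to0\qquad(t\to\pm\infty).
\end{equation}
By the preceding bound and invariance, it suffices to treat bounded $f$ that depend only on the heights and mutual payoffs of the top $r$ actions of each player. The configurations $\Phi_t(\omega+a)$ and $\Phi_t\omega$ differ only by one action. Its comoving height tends to $-\infty$ by Lemma \ref{lem:drift}, whereas the $r$th largest height in $\Phi_t\omega$ has a law independent of $t$. This proves \eqref{forget}.

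\emph{Step 2: reduction to a zero--one law.} Let $\cH^\pm$ consist of the real $f\in L^2(\PP)$ such that $\nabla(f\circ\Phi_u)=0$ holds $\pi^\pm$-almost everywhere, for all $u$, all $R$ and all players. These are closed subspaces, invariant under the flow. By \eqref{forget}, every weak limit point of $f\circ\Phi_t$ as $t\to\pm\infty$ lies in $\cH^\pm$.

If $f$ is orthogonal to $\cH^+$ or to $\cH^-$, then $\ip{f\circ\Phi_t}f$ therefore tends to zero in one direction of time. This correlation is even in $t$, so it tends to zero in both. Testing against the functions $f\circ\Phi_u$ shows that $f\circ\Phi_t\to0$ weakly. Sums of such $f$ are dense in the orthogonal complement of $\cH^+\cap\cH^-$. It is thus enough to show that every $f\in\cH^+\cap\cH^-$ is constant.

\emph{Step 3: the top actions do not matter.} Fix such an $f$, a player $\mu$, and the set $B$ of her top $r$ actions. Obtain $\omega'$ from $\omega$ by resampling the heights and rows of $B$ conditionally on everything else, with ranks as labels. The other players' payoffs are unchanged. We show that $f(\omega)=f(\omega')$ almost surely.

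Add to both configurations two actions $c,a$ for $\mu$ and an action $b$ for another player $\nu$. We arrange that $\mu$ switches to $c$ at time $t_1$ and to $a$ at time $t_2$, and that $\nu$ then switches to $b$ at time $t_3$. All the new data are the same in the two configurations, except for the height of $c$ and its payoff against $\sigma_0=s^{-\mu}(0)$. As in Lemma \ref{lem:burst}, the payoffs that we do not specify are drawn first.

Against $\sigma_0$, each of $\mu$'s heights in \eqref{br} is a linear function of time. Take $t_j$ close to $j\varepsilon$. Choose the line of $a$ to be more than $1$ below both original leaders at $t_1$, and more than $1$ above both at $t_2$. In each configuration let the line of $c$ join the original leader at $t_1$ to $a$ at $t_2$. Its slope lies strictly between theirs. As $\varepsilon\to0$ the slopes of $a$ and $c$ tend to infinity.

Give $b$ large payoffs against the three opposing profiles that $\nu$ meets, and choose its height so that it takes the lead at $t_3$. For small $\varepsilon$, no other action intervenes. By Lemma \ref{lem:hide}(a), none of $a,b,c$ is played in the past of either configuration. At $t_3$, player $\mu$ meets a new opposing profile containing $b$. The payoffs against it are part of the inserted data. By Lemma \ref{lem:hide}(b), we can choose them so that no action of $B\cup\{c\}$ is played after $t_3$ in either configuration.

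These choices have positive measure when $(t_1,t_2)$ are used as parameters in place of the height and slope of $c$. For each configuration this change of parameters is a diffeomorphism. We may therefore avoid all exceptional null sets for both enlarged configurations, which we call $\tilde\omega$ and $\tilde\omega'$.

Choose a rational $t_0>t_3$ before the next switch in either of them. Since $f\in\cH^-$, adding $a,b,c$ does not change $f$. Since $f\in\cH^+$, deleting actions that are unplayed in the future does not change $f\circ\Phi_{-t_0}$. Hence
\[
f(\omega)=f(\tilde\omega)=(f\circ\Phi_{-t_0})\bigl(\Phi_{t_0}\tilde\omega-(B\cup\{c\})\bigr),
\]
and the same holds with primes. The two configurations on the right coincide, because the play up to $t_0$ was the same and all the data that differed have been deleted. So $f(\omega)=f(\omega')$.

\emph{Step 4: conclusion.} Apply Step 3 to each player in turn. For every $r$, the function $f$ then depends only on the heights and rows of rank greater than $r$. With $e^{-y_0^\mu}=0$, the variables
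\[
\bigl(e^{-y_i^\mu}-e^{-y_{i-1}^\mu},\ U_i^\mu\bigr)_{1\le\mu\le p},\qquad i=1,2,\dots,
\]
are independent and identically distributed, and they determine $\omega$. Permuting the first $r$ of them leaves the heights and rows of rank greater than $r$ unchanged. By the Hewitt--Savage zero--one law, $f$ is constant. \qed

\end{document}
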